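\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbf E}
\newcommand{\cN}{\mathcal N}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GMT}{Gaussian-Mean-Testing}

\title{Gaussian Mean Testing in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian mean testing, one has to tell $\cN(0,I_d)$ apart from every Gaussian $\cN(\mu,\Sigma)$ with $\|\mu\|_2\ge\eps$, where $\Sigma$ is unrestricted. Diakonikolas, Kane, and Pensia do this with $O(\sqrt d/\eps^2)$ samples in time $O(d^{3/2}/\eps^2)$, which is linear in the size of the data. We determine the best running time at every sample size. Given random access to $n\ge C(1+\sqrt d/\eps^2)$ samples, it is
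\[
\Theta\Big(d+\frac{d\log (2d)}{\eps^2}+\frac{d^2}{n\eps^4}\Big).
\]
Thus the problem can be solved in time nearly linear in $d$, and the single logarithm is necessary. For $\eps\le1$, we extend the matching bounds on the number of entries read to every failure probability $\delta$. We also determine the sample complexity for all $d$, $\eps$, and $\delta$. It contains a term that is absent when the covariance is known.
\end{abstract}

\section{Introduction}

A distribution tester is usually judged by how many samples it draws. In high dimensions this is only part of its cost, because each sample is a long vector that takes time to read. It may be cheaper to draw more samples and look at a few coordinates of each. Goldreich and Ron~\cite{GR22} initiated a general study of testers of this kind.

We take up this question for the mean of a Gaussian. When the covariance is the identity, it is classical that $\Theta(\sqrt d/\eps^2)$ samples are needed to detect a mean of norm $\eps$~\cite{Bar02,IS03}. Canonne, Chen, Kamath, Levi, and Waingarten~\cite{CCKLW21} showed that, for $\eps\le1$, as many samples suffice against alternatives of arbitrary covariance. We state their problem with a general failure probability.

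\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Problem:} \GMT

\smallskip
\textbf{Input:} Parameters $\eps>0$ and $\delta\in(0,1/3]$, and independent samples from a distribution $p$ on $\R^d$.

\smallskip
\textbf{Output:} With probability at least $1-\delta$,
\begin{itemize}
\item (Completeness) ``ACCEPT'' when $p=\cN(0,I_d)$;
\item (Soundness) ``REJECT'' when $p=\cN(\mu,\Sigma)$ with $\|\mu\|_2\ge\eps$ and any $\Sigma\succeq0$.
\end{itemize}}}
\medskip

We view the samples as the rows of a matrix. A \emph{query} reads one entry, and queries may be adaptive. A query, an arithmetic operation on reals, and the choice of a uniformly random integer each take unit time. Throughout,
\[
L=\ln(1/\delta),\qquad \Delta=\sqrt{dL}+L .
\]

\paragraph{Approach of \cite{DKP22}}
Diakonikolas, Kane, and Pensia solve the case $\delta=1/3$, for every $\eps$, with $n=\Theta(\max(1,\sqrt d/\eps^2))$ samples in time $O(nd)$. Their statistic is the inner product of two independent sample means. It is small under the null by a variance bound, and it is rarely small under any alternative by anti-concentration. Their tester reads every entry. Repeating it to reach failure probability $\delta$ takes order $\sqrt d\,L/\eps^2$ samples and $d^{3/2}L/\eps^2$ time. We know of no faster tester for \GMT.

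\paragraph{Other Related Work}
Other work on Gaussian mean testing treats privacy~\cite{Nar22}, corruptions~\cite{CHLLN23}, truncation~\cite{CGWY25}, and communication~\cite{CN26}. For $\Sigma=I_d$, the sample complexity at failure probability $\delta$ is $\Theta(1+\Delta/\eps^2)$; see~\cite{Bar02} and~\cite[Theorem~3.1]{Kim26}. The high-probability bounds of~\cite{BF21} allow an unknown covariance, but they grow with $\Sigma$.

The work closest to ours concerns adaptive sensing. There, each query returns a coordinate of $\mu$ plus fresh independent noise of bounded scale, and there is no separate limit on samples. Castro~\cite{Cas14} proved a lower bound of order $dL/\eps^2$ in that model. Saad, Verzelen, and Carpentier~\cite{SVC23} match it up to a factor of about $\log^2(d)\log(d/\eps^2)$ for vectors whose entries have a common sign. Graf, Thuot, and Verzelen~\cite{GTV25} allow general signs, again with polylogarithmic losses. See~\cite{BCSV22} for related bounds on discrete distributions. In our problem, the entries of a sample may have any variances and any correlations, and the number of samples is limited.

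\paragraph{Our Results}
The main result is a tester whose cost falls as the number of samples grows.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d,\eps,\delta$ and all $n\ge C(L+\Delta/\eps^2)$, \GMT\ can be solved with at most $n$ samples and $O(Q)$ queries, where
\[
Q=dL+\frac{dL}{\eps^2}\ln\Big(2+\frac dL\Big)+\frac{d^2L}{n\eps^4}.
\]
The running time is $O(Q\cdot\min(L,\,1+L^2\eps^2/\Delta))$. In particular, it is $O(Q)$ if $\delta$ is constant or if $L^3\le d/\eps^4$.
\end{theorem}

The number of queries is optimal whenever $\eps\le1$ or $\delta$ is constant.

\begin{theorem}\label{thm:lower}
Every algorithm that solves \GMT\ with at most $n$ samples makes
\[
\Omega\Big(d+\frac{dL}{\ln(2+\eps)}+\frac{dL}{\eps^2}\ln\Big(2+\frac dL\Big)+\frac{d^2L}{n\eps^4}\Big)
\]
queries in expectation when $p=\cN(0,I_d)$. Apart from its second term, the bound holds even under the promise $\Sigma=I_d$.
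\end{theorem}

For $\delta=1/3$, these theorems give the formula in the abstract. The theorem of~\cite{DKP22} is the endpoint $n=\Theta(1+\sqrt d/\eps^2)$, where Theorem~\ref{thm:lower} shows that linear time cannot be beaten. From there, multiplying the number of samples by any factor divides the time by that factor, until the time reaches $\Theta(d+d\log(2d)/\eps^2)$. For $\eps=1$, the time drops from $d^{3/2}$ to $d\log d$, using $d/\log d$ samples.

For small $\delta$, samples and time improve together. For example, take $\eps=1$ and $L=d^{1/3}$. Repeating the tester of~\cite{DKP22} takes order $d^{5/6}$ samples and $d^{11/6}$ time, while Theorem~\ref{thm:upper} needs order $d^{2/3}$ samples and $d^{5/3}$ time.

Our last result gives the sample complexity in all regimes.

\begin{theorem}\label{thm:samples}
For all $d,\eps,\delta$, the sample complexity of \GMT\ is
\[
\Theta\Big(1+\frac{\Delta}{\eps^2}+\frac{L}{\ln(2+L\eps^2/\Delta)}\Big).
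\]
\end{theorem}

So an arbitrary covariance costs only a constant factor when $\eps\le 1$, at any confidence. This fails for large $\eps$. At $\eps^2=\Delta$, a constant number of samples suffices if $\Sigma=I_d$, whereas $\Theta(L/\ln(2+L))$ are needed in general.

The tester is Algorithm~\ref{alg:sieve}. It discards most coordinates and runs Algorithm~\ref{alg:full} on the rest. Both use the following check, where $d$ is the current dimension:
\begin{quote}
$\mathrm{Gram}(k,\ell)$: let $X\in\R^{k\times d}$ consist of $k$ fresh samples, and pass if $\|XX^\top-dI_k\|_\op\le16(\sqrt{d\ell}+\ell)$.
\end{quote}
In the pseudocode, $\psi(x)=\max(-1,\min(1,x))$. The constant $C_1$ comes from Lemma~\ref{lem:gram}, and $K$ is a sufficiently large absolute constant. The parameter $L$ is rounded as described in Section~\ref{sec:upper}.

\begin{algorithm}[ht]
\caption{FullTester}\label{alg:full}
\begin{algorithmic}[1]
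\Statex \textbf{Input:} Samples in $\R^d$, a distance $\eps$, and an even integer $k$ with $2\le k\le L$.
\State If $\mathrm{Gram}(k,L)$ fails, \Return ``REJECT''.
\State Put $s=\lceil16C_1e^{16L/k}\Delta/\eps^2\rceil$ and draw fresh samples $X_1,\dots,X_s,Y_1,\dots,Y_s$.
\State Put $Z=\frac1s\langle\sum_jX_j,\sum_jY_j\rangle$.
\State \Return ``ACCEPT'' if $Z\le s\eps^2/3$, and ``REJECT'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{SieveTester}\label{alg:sieve}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Samples in $\R^d$, a distance $\eps$, and an integer $T\ge1$.
\State Put $N=2^{T/2}\sqrt{dL}/\eps^2$, $k=2\lceil2^{-T-1}L\rceil$, and $n_t=\lceil KL(t+2^t/\eps^2)\rceil$ for $1\le t\le T$.
\State Run $\mathrm{Gram}(k,k)$ independently $\lceil L/k\rceil$ times. If at least half fail, \Return ``REJECT''.\label{ln:gram}
\State Set aside a \emph{pool} of $m=\lceil KN\rceil+\sum_tn_t$ fresh samples, without reading them.
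\For{$i=1,\dots,d$}
\State Draw a \emph{height} $h_i\in\{0,\dots,T\}$ with $\P(h_i\ge t)=2^{-t}$ for $0\le t\le T$.
\For{$t=h_i+1,\dots,T$}\Comment{trial $t$ of coordinate $i$}
\State If more than $12d2^{-t}$ coordinates have now entered trial $t$, \Return ``REJECT''.\label{ln:cap1}
\State Query $n_t$ uniformly random unread entries $z_1,\dots,z_{n_t}$ of column $i$ of the pool.
\State The trial \emph{succeeds} if $|\frac1{n_t}\sum_j\psi(z_j)|\ge3/\sqrt{n_t}$ or $\frac1{n_t}\sum_j|\psi(z_j)|\ge0.85$.
\State If it does not succeed, discard $i$ and move to the next coordinate.
\EndFor
\EndFor
\State Let $S$ be the set of coordinates not discarded. If $|S|>12d2^{-T}$, \Return ``REJECT''.\label{ln:cap2}
\State If $S=\emptyset$, \Return ``ACCEPT''.
\State \Return the answer of Algorithm~\ref{alg:full} on fresh samples restricted to $S$, with dimension $|S|$, distance $2^{-T/2}\eps/6$, and its parameter $k$ set to $L$.
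\end{algorithmic}
\end{algorithm}

\paragraph{Our Technique}
Algorithm~\ref{alg:full} uses the statistic of~\cite{DKP22}. To make the error exponentially small, we move the anti-concentration argument from that statistic to the Gram matrix of a few samples. A large covariance makes this matrix very unlikely to lie near $dI_k$. For the remaining covariances the statistic concentrates.

To save queries, we want a $2^{-T}$ fraction of the coordinates that carries a $2^{-T}$ fraction of $\|\mu\|_2^2$. A random subset works if $\mu$ is spread out, but it misses a sparse $\mu$. We therefore exempt each coordinate from a random number of trials, and then make it pass trials of growing length. This combines Levin's work investment strategy~\cite{Lev85} with the repeated elimination used in~\cite{HCN11,KKS13}. We add up the contributions of all magnitudes of $\mu_i$, which avoids the logarithmic loss from selecting a single magnitude. To handle correlations, each column is read in its own random order. Once the pool is fixed, different coordinates then survive independently.

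For the logarithm in Theorem~\ref{thm:lower}, we consider about $\log(d/L)$ priors with different sparsities. A tester must gather divergence $\Omega(L)$ against each. Using Doob's maximal inequality, we show that $q$ queries yield only $O(q\eps^2/d)$ divergence against all of them \emph{in total}.

\begin{remark}
When $\eps$ and $L$ are both large, the query bounds in Theorems~\ref{thm:upper} and~\ref{thm:lower} may differ by a factor of order $\min(L,\ln(2+\eps))$. For very small $\delta$, our running time may exceed the number of queries by a factor of up to $L$. We leave these two gaps open. Our proofs use Gaussianity, and we make no claim about the log-concave extension noted in~\cite{DKP22}.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Notation and Background}
We write $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, and $\mu_I$ for the restriction of $\mu$ to a set $I$ of coordinates. Let
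\[
\|\Sigma\|_{(k)}=\max\big(k\|\Sigma\|_\op,\ \sqrt k\,\|\Sigma\|_\F\big).
\]
In all upper bounds, we take $L$ to be the least even integer that is at least $\ln(10/\delta)$, and we prove an error bound of at most $10e^{-L}$. This changes the stated complexities by constant factors only. We use three standard facts.

\begin{fact}[\cite{CW01}]\label{fact:cw}
There is an absolute constant $C_*\ge1$ such that every nonzero polynomial $f$ of degree at most two in independent standard Gaussians satisfies $\P(|f|\le\alpha\sqrt{\E f^2})\le C_*\sqrt\alpha$ for all $\alpha>0$.
\end{fact}

\begin{fact}[see \cite{DS01}]\label{fact:gauss}
Let $t>0$. A $b$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\P(f>\E f+bt)\le e^{-t^2/2}$. If $X\in\R^{k\times d}$ has independent standard Gaussian entries, then with probability at least $1-2e^{-t^2/2}$ the square root of every eigenvalue of $XX^\top$ is within $\sqrt k+t$ of $\sqrt d$.
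\end{fact}

\begin{fact}[\cite{Hoe63,DP09}]\label{fact:ch}
A sum $W$ of independent variables in $[0,b]$ satisfies $\P(W\le\E W/2)\le e^{-\E W/(8b)}$, and $\P(W>x)\le2^{-x/b}$ for $x\ge6\E W$. Suppose that $j$ values in an interval of length $b$ are drawn i.i.d., or uniformly without replacement from a finite population. Then their average deviates from its mean by at least $x$ in a specified direction with probability at most $e^{-2jx^2/b^2}$.
\end{fact}

We first analyze the Gram check and Algorithm~\ref{alg:full}.

\begin{lemma}\label{lem:gram}
Let $k$ be even with $2\le k\le\ell$, and put $D=16(\sqrt{d\ell}+\ell)$ and $C_1=800C_*^2$. The check $\mathrm{Gram}(k,\ell)$ takes time $O(k^2d)$. Under $\cN(0,I_d)$ it fails with probability at most $e^{-3\ell}$. Under any $\cN(\mu,\Sigma)$ with $\Sigma\ne0$ it passes with probability at most $(C_1D/\|\Sigma\|_{(k)})^{k/8}$.
\end{lemma}

\begin{proof}
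If $k\le d$, form $XX^\top$ and test the two semidefinite inequalities by Gaussian elimination. If $k>d$, then $D>d$, and the check is equivalent to $X^\top X\preceq(d+D)I_d$. In both cases the time is $O(k^2d)$.

Under $\cN(0,I_d)$, apply Fact~\ref{fact:gauss} with $t=3\sqrt\ell$. Except with probability $2e^{-9\ell/2}\le e^{-3\ell}$, every eigenvalue of $XX^\top$ is within $8\sqrt{d\ell}+16\ell\le D$ of $d$.

Now let $p=\cN(\mu,\Sigma)$, and let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda=\|\Sigma\|_\op$. The vector $y=Xu$ is Gaussian with covariance $\lambda I_k$. It is independent of $X'=X(I_d-uu^\top)$, and $XX^\top=yy^\top+X'X'^\top$. Fix $X'$, and suppose that two values $y,z$ both make the check pass. With $a=y-z$ and $b=y+z$,
\[
2D\ge\|yy^\top-zz^\top\|_\op=\tfrac12\|ab^\top+ba^\top\|_\op\ge\tfrac12\|a\|_2\|b\|_2 .
\]
Hence all passing values lie within distance $2\sqrt D$ of $z$ or of $-z$. A ball of radius $r$ in $\R^k$ has volume at most $(2\pi er^2/k)^{k/2}$, and the density of $y$ is at most $(2\pi\lambda)^{-k/2}$. Therefore
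\begin{equation}\label{eq:op}
\P(\text{pass})\le2\Big(\frac{4eD}{k\lambda}\Big)^{k/2}\le\Big(\frac{22D}{k\|\Sigma\|_\op}\Big)^{k/2}.
\end{equation}

Next, if the check passes, the rows satisfy $\sum_{i\ne j}\langle X_i,X_j\rangle^2\le kD^2$. Shuffle the rows uniformly, and let $V=\sum_{j=1}^{k/2}\langle X_{2j-1},X_{2j}\rangle^2$ in the new order. For a passing $X$, the mean of $V$ over the shuffle is at most $\frac{k}{2(k-1)}D^2\le D^2$. Markov's inequality gives $\P(\text{pass})\le2\P(V\le2D^2)$.

Unconditionally, the shuffled rows are i.i.d., so the $k/2$ terms of $V$ are independent. Each has mean $\|\Sigma+\mu\mu^\top\|_\F^2\ge\|\Sigma\|_\F^2$. By Fact~\ref{fact:cw}, each is at most $8D^2/k$ with probability at most $\eta=C_*(8D^2/(k\|\Sigma\|_\F^2))^{1/4}$. If $V\le2D^2$, at least $k/4$ terms are that small. Thus
\begin{equation}\label{eq:frob}
\P(\text{pass})\le2\cdot2^{k/2}\eta^{k/4}\le(16\eta)^{k/4}\le\Big(\frac{C_1D}{\sqrt k\,\|\Sigma\|_\F}\Big)^{k/8}.
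\end{equation}
The claimed bound is trivial if $C_1D\ge\|\Sigma\|_{(k)}$. Otherwise it follows from \eqref{eq:op} and \eqref{eq:frob}.
\end{proof}

\begin{lemma}\label{lem:full}
Algorithm~\ref{alg:full} errs with probability at most $2e^{-L}$. It uses $k+2s$ samples and time $O(sd+k^2d)$.
\end{lemma}

\begin{proof}
The resource bounds follow from Lemma~\ref{lem:gram}. Work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Put $U=\sum_j(X_j+Y_j)/\sqrt{2s}$ and $V=\sum_j(X_j-Y_j)/\sqrt{2s}$. Then $Z=(\|U\|_2^2-\|V\|_2^2)/2$, and $U\sim\cN(\sqrt{2s}\,\mu,\Sigma)$ and $V\sim\cN(0,\Sigma)$ are independent. For $|\theta|\,\|\Sigma\|_\op\le1/2$, Gaussian integration gives
\begin{equation}\label{eq:mgf}
\E e^{\theta Z}=\prod_j(1-\theta^2\lambda_j^2)^{-1/2}\exp\Big(\frac{\theta s\mu_j^2}{1-\theta\lambda_j}\Big)
\le\exp\Big(\theta^2\|\Sigma\|_\F^2+\sum_j\frac{\theta s\mu_j^2}{1-\theta\lambda_j}\Big).
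\end{equation}

Let $p=\cN(0,I_d)$. The Gram check fails with probability at most $e^{-L}$. Taking $\theta=L/(2\Delta)$ and using $s\eps^2\ge16\Delta$, we get $\P(Z>s\eps^2/3)\le\exp(L/4-\theta s\eps^2/3)\le e^{-L}$.

Now let $\|\mu\|_2\ge\eps$. Put $R=e^{8L/k}$ and $H=16C_1R\Delta$, so that $s\eps^2\ge HR$. If $\|\Sigma\|_{(k)}>H$, the Gram check passes with probability at most $R^{-k/8}=e^{-L}$. Otherwise, use \eqref{eq:mgf} with $\theta=-k/(2H)$. Since $1-\theta\lambda_j\le3/2$, it gives $\E e^{\theta Z}\le\exp(k/4-\frac23|\theta|s\eps^2)$. Hence
\[
\P(Z\le s\eps^2/3)\le\exp\big(k/4-|\theta|s\eps^2/3\big)\le\exp(k/4-kR/6)\le e^{-L},
\]
where the last step uses $k\le L$ and $kR\ge8L$.
\end{proof}

The next lemma explains the two ways in which a trial can succeed.

\begin{lemma}\label{lem:clip}
There are absolute constants $A,c_0>0$ such that the following holds for every $z\sim\cN(a,\sigma^2)$. If $a^2+\sigma^2>A^2$, then $\E|\psi(z)|\ge0.9$. Otherwise $|\E\psi(z)|\ge c_0|a|$.
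\end{lemma}

\begin{proof}
Take $A=100C_*^2$. In the first case Fact~\ref{fact:cw} gives $\P(|z|\le1)\le0.1$. In the second, assume by symmetry that $a\ge0$, and let $g\sim\cN(0,1)$. As $\psi$ is odd,
\[
\E\psi(z)=\tfrac12\E[\psi(\sigma g+a)-\psi(\sigma g-a)].
\]
The difference is nonnegative. When $|g|\le1/(2A)$, it is at least $2\min(a,1/2)\ge a/A$. So we may take $c_0=\P(|g|\le1/(2A))/(2A)$.
\end{proof}

We run Algorithm~\ref{alg:sieve} only when
\begin{equation}\label{eq:T}
2\le2^T\le\frac{d}{L\max(1,\eps^4)}.
\end{equation}
For the analysis, define $S$ as if the caps in lines~\ref{ln:cap1} and~\ref{ln:cap2} were absent. We may then generate $S$ as follows. In each column of the pool, choose disjoint uniformly random blocks of sizes $n_1,\dots,n_T$. These choices are independent across columns, and independent of the pool and the heights. Evaluate trial $t$ on block $t$. Then $i\in S$ exactly when all its trials $t>h_i$ succeed.

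The main step is to show that $S$ retains its share of the mean. Put $C_2=32e^{24}C_1$.

\begin{lemma}\label{lem:sieve}
Suppose that $\|\mu\|_2\ge\eps$ and $\|\Sigma\|_\op\le C_2N\eps^2/L$. If $K$ is a large enough absolute constant, then $\|\mu_S\|_2^2\ge2^{-T}\eps^2/32$ with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{proof}
Let $x_i=L\mu_i^2/\eps^2$ and $x(I)=\sum_{i\in I}x_i$. We must show that $x(S)\ge2^{-T}L/32$. Call $i$ \emph{wide} if $\mu_i^2+\Sigma_{ii}>A^2$. Call any other coordinate \emph{light} if $x_i\le2^{-T}/24$, and \emph{heavy} otherwise. One of these three classes, denoted $I$, has $x(I)\ge L/3$.

\smallskip\noindent\emph{Case 1: $I$ is the light class.}
Every coordinate of height $T$ is in $S$. The sum $\sum_{i\in I}x_i\mathbf 1[h_i=T]$ has mean at least $2^{-T}L/3$, and its terms are independent and lie in $[0,2^{-T}/24]$. By Fact~\ref{fact:ch}, it is at least $2^{-T}L/6$ except with probability $e^{-L}$.

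\smallskip\noindent\emph{Case 2: $I$ is the wide class.}
The entries in a block of column $i$ are i.i.d.\ $\cN(\mu_i,\Sigma_{ii})$. By Lemma~\ref{lem:clip} and Fact~\ref{fact:ch}, each $i\in I$ is discarded with probability at most
\[
\sum_te^{-n_t/200}\le\sum_{t\ge1}e^{-KLt/200}\le e^{-L}.
\]
Markov's inequality applied to $x(I\setminus S)$ gives $x(S)\ge x(I)/2\ge L/6$ except with probability $2e^{-L}$.

\smallskip\noindent\emph{Case 3: $I$ is the heavy class.}
We first show that the pool reflects most of the mass of $I$. Let $\hat\nu_i$ be the average of $\psi$ over the whole of column $i$, and let $\nu_i=\E\hat\nu_i$. Put $w=\|\mu_I\|_2^2\ge\eps^2/3$ and $f=\|\hat\nu_I-\nu_I\|_2$. Since $m\ge n_T\ge K2^TL/\eps^2$, we have $|I|\le24\cdot2^Tx(I)\le24mw/K$. Hence $\E f\le\sqrt{|I|/m}\le\sqrt{24w/K}$.

Write the rows of the pool as $\mu+\Sigma^{1/2}g_j$ with standard Gaussian $g_j$. As $\psi$ is $1$-Lipschitz, $f$ is a $\sqrt{\|\Sigma\|_\op/m}$-Lipschitz function of $(g_1,\dots,g_m)$. Also $m\ge KN$, so $2L\|\Sigma\|_\op/m\le6C_2w/K$. By Fact~\ref{fact:gauss}, except with probability $e^{-L}$,
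\[
f\le\sqrt{24w/K}+\sqrt{6C_2w/K}\le c_0\sqrt w/4 .
\]
Fix a pool for which this holds, and let $G=\{i\in I:|\hat\nu_i|\ge c_0|\mu_i|/2\}$. By Lemma~\ref{lem:clip}, each $i\in I\setminus G$ has $|\hat\nu_i-\nu_i|\ge c_0|\mu_i|/2$. Thus $\|\mu_{I\setminus G}\|_2^2\le4f^2/c_0^2\le w/4$, and so $x(G)\ge\frac34x(I)\ge L/4$.

From now on the only randomness is in the heights and blocks, so the events $\{i\in S\}$ are independent. For $i\in G$, let $t_i$ be the least $t\ge1$ with $2^tx_i\ge1/24$, and put $y_i=2^{t_i}x_i$. We have $t_i\le T$ because $i$ is heavy.

For $t\ge t_i$ we have $n_t\mu_i^2\ge K2^tx_i\ge K/24$, so $3/\sqrt{n_t}\le c_0|\mu_i|/4$ for large $K$. Trial $t$ can then fail only if its average of $\psi$ deviates from $\hat\nu_i$ by $c_0|\mu_i|/4$ in the direction of zero. By Fact~\ref{fact:ch}, this has probability at most $\exp(-c_0^2n_t\mu_i^2/32)\le\exp(-48\cdot2^tx_i)$. Since $y_i\ge1/24$,
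\begin{equation}\label{eq:fail}
\P(\text{some trial }t\ge t_i\text{ of }i\text{ fails})\le\sum_{j\ge1}e^{-48jy_i}\le e^{-24y_i}\le1/e .
\end{equation}
We claim that every $i\in G$ satisfies
\begin{equation}\label{eq:laplace}
\E\exp(-24y_i\mathbf 1[i\in S])\le e^{-7x_i}.
\end{equation}
If $t_i=1$, then \eqref{eq:fail} bounds the left side by $2e^{-24y_i}\le e^{-7y_i}\le e^{-7x_i}$, as $17/24>\ln2$. If $t_i\ge2$, then $y_i<1/12$ by the minimality of $t_i$. The coordinate survives whenever $h_i\ge t_i-1$ and its trials $t\ge t_i$ succeed. Hence
\[
\P(i\in S)\ge2^{1-t_i}(1-1/e)\ge2^{-t_i}=x_i/y_i\ge12x_i .
\]
The left side of \eqref{eq:laplace} is then at most $1-12(1-1/e)x_i\le e^{-7x_i}$. This proves the claim.

Let $Y=\sum_{i\in G\cap S}y_i$. Independence and \eqref{eq:laplace} give $\E e^{-24Y}\le e^{-7L/4}$, so $\P(Y\le L/32)\le e^{3L/4-7L/4}=e^{-L}$. Since $x(S)\ge2^{-T}Y$, the lemma follows.
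\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let
\[
\beta=\min\Big(\frac{n^2\eps^4}{C^2dL},\ \frac{d}{L\max(1,\eps^4)}\Big).
\]
If $\beta<2$, set $T=0$ and run Algorithm~\ref{alg:full} with $k=L$. It is correct by Lemma~\ref{lem:full}. Otherwise run Algorithm~\ref{alg:sieve} with $T=\lfloor\log_2\beta\rfloor$, which satisfies \eqref{eq:T}. We verify its correctness and then bound the cost in both cases. Note that $2^{-T}L\le k\le L\le d$, and write $r=\lceil L/k\rceil$.

\paragraph{Completeness}
By Lemma~\ref{lem:gram}, line~\ref{ln:gram} rejects with probability at most $2^re^{-3kr/2}\le e^{-kr}\le e^{-L}$.

A standard Gaussian $g$ has $\E\psi(g)=0$ and $\E|\psi(g)|\le\E|g|<0.8$. By Chebyshev's inequality and Fact~\ref{fact:ch}, a trial succeeds with probability at most $1/9+e^{-n_t/200}\le1/4$. Under the null all trials are independent. So a coordinate enters trial $t$ with probability at most
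\[
\sum_{h=0}^{t-1}2^{-h-1}4^{-(t-1-h)}\le2^{1-t},
\]
and it lies in $S$ with probability at most $2^{-T}+2^{1-T}/4\le2^{1-T}$. Since $d2^{-t}\ge L2^{T-t}$, Fact~\ref{fact:ch} shows that some cap is exceeded with probability at most $2\sum_{j\ge0}2^{-12L2^j}\le e^{-L}$. The final call uses fresh samples and errs with probability at most $2e^{-L}$. The total error is at most $4e^{-L}$.

\paragraph{Soundness}
The threshold of $\mathrm{Gram}(k,k)$ is at most $32\sqrt{dk}$. If $\|\Sigma\|_\op>C_2\sqrt{d/k}$, each check passes with probability at most $e^{-3k}$ by Lemma~\ref{lem:gram}. Line~\ref{ln:gram} then rejects except with probability $2^re^{-3kr/2}\le e^{-L}$.

Otherwise $\|\Sigma\|_\op\le C_2\sqrt{2^Td/L}=C_2N\eps^2/L$. Lemma~\ref{lem:sieve} gives $\|\mu_S\|_2\ge2^{-T/2}\eps/6$ except with probability $2e^{-L}$. On this event, either a cap causes rejection, or the final call rejects except with probability $2e^{-L}$. The total error is again at most $4e^{-L}$.

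\paragraph{Complexity}
Suppose that $T\ge1$. Condition \eqref{eq:T} implies $2^TL\max(1,\eps^{-2})\le N\le d/\eps^2$. The three stages have the following costs.
\begin{itemize}
\item Line~\ref{ln:gram} reads $rk\le2L$ samples in time $O(rk^2d)=O(dL+2^{-T}dL^2)$.
\item The pool has $m=O(N)$ samples. The caps limit the number of queries to $\sum_t12d2^{-t}n_t=O(dL+TdL/\eps^2)$. The time has the same bound. Indeed, heights can be drawn from a table of size $2^T\le d$. Unread entries can be drawn by a partial Fisher--Yates shuffle of one array of length $m=O(d/\eps^2)$, reused for all columns.
\item In the final call, $\sqrt{|S|L}+L=O(2^{-T/2}\sqrt{dL})$. It therefore uses $O(L+N)=O(N)$ samples, $O(2^{-T}dN)$ queries, and $O(2^{-T}dL^2)$ further time.
\end{itemize}
The number of samples is $O(N)$, where $N\le n/C$. For $T=0$ it is $O(L+\Delta/\eps^2)$. In both cases it is at most $n$ once $C$ is large.

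In both cases, the number of queries is $O(dL+TdL/\eps^2+2^{-T/2}d\Delta/\eps^2)$. The time obeys the same bound with an extra term $O(2^{-T}dL^2)$. Now $T=O(\ln(2+d/L))$ and $2^T>\beta/2$, and the latter gives
\[
\frac{2^{-T/2}d\Delta}{\eps^2}\le\frac{dL}{\eps^2}+\sqrt{\frac2\beta}\cdot\frac{d\sqrt{dL}}{\eps^2}
=O\Big(\frac{dL}{\eps^2}+dL+\frac{d^2L}{n\eps^4}\Big)=O(Q).
\]
So there are $O(Q)$ queries. Finally, $2^{-T}dL^2\le LQ$, and the last display shows that also $2^{-T}dL^2=O(QL^2\eps^2/\Delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Setup}
We may assume that no entry is queried twice. Let $\tau_i\le n$ be the number of queries to column $i$, and let $q=\sum_i\E\tau_i$. Expectations in this section are under $\cN(0,I_d)$. All our alternatives have diagonal covariance. Thus each query to column $i$ returns an independent draw from the $i$th marginal, whichever row it addresses.

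Let $P_0$ be the law of the transcript, including the tester's coins, under the null. Let $P_1$ be its law under a prior on Gaussians that gives probability at least $1-\delta^2$ to $\|\mu\|_2\ge\eps$. The tester accepts with probability at least $1-\delta\ge2/3$ under $P_0$, and at most $\delta+\delta^2\le4\delta/3\le4/9$ under $P_1$. Pinsker's inequality and data processing give
\begin{equation}\label{eq:kl}
\KL(P_0\|P_1)\ge\max\Big(\frac8{81},\ \frac23\ln\frac{3}{4\delta}-\ln2\Big)\ge cL
\end{equation}
for an absolute constant $c>0$.

Under the null, realize the $j$th answer from column $i$ as $B_i(j)-B_i(j-1)$, where $B_1,\dots,B_d$ are independent standard Brownian motions. Given the coins and the other motions, the event $\{\tau_i\le j\}$ depends only on the first $j$ increments of $B_i$. So $\tau_i$ is conditionally a bounded stopping time for $B_i$, and optional stopping applies. Put
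\[
W_i=B_i(\tau_i),\qquad W_i^*=\sup_{t\le\tau_i}|B_i(t)|,\qquad M_i(a)=\exp(aW_i-a^2\tau_i/2).
\]
Optional stopping and Doob's $L^2$ inequality give
\begin{equation}\label{eq:wald}
\E W_i=0,\qquad \E W_i^2=\E\tau_i,\qquad \E M_i(a)=1,\qquad \E (W_i^*)^2\le4\E\tau_i .
\end{equation}
The likelihood ratio of the transcript under $\cN(\mu,I_d)$ with respect to $P_0$ is $\prod_iM_i(\mu_i)$.

\paragraph{One Nonzero Coordinate}
This is the usual change of measure; compare~\cite{Cas14}. Choose $i$ with $\E\tau_i\le q/d$, and consider $\cN(\eps e_i,I_d)$. Runs on this distribution and on the null can be coupled to agree until column $i$ is queried. Hence $1/3\le\P(\tau_i\ge1)\le q/d$. Moreover $\KL(P_0\|P_1)=\eps^2\E\tau_i/2$, so \eqref{eq:kl} gives $q=\Omega(dL/\eps^2)$.

For the alternative $\cN(\eps e_i,I_d+\eps^2e_ie_i^\top)$, each query to column $i$ contributes divergence $\KL(\cN(0,1)\|\cN(\eps,1+\eps^2))=\frac12\ln(1+\eps^2)$. The chain rule and \eqref{eq:kl} give $q=\Omega(dL/\ln(2+\eps))$.

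\paragraph{Dense Means}
Let the $\mu_i$ be independent and uniform in $\{\pm a\}$, where $a=\eps/\sqrt d$. The likelihood ratio is $\prod_ie^{-a^2\tau_i/2}\cosh(aW_i)$. The inequality $\ln\cosh x\ge x^2/2-x^4/12$ and \eqref{eq:wald} give $\KL(P_0\|P_1)\le\frac{a^4}{12}\sum_i\E W_i^4$. Since $B_i(t)^4-6tB_i(t)^2+3t^2$ is a martingale,
\[
\E W_i^4\le6\E[\tau_iW_i^2]\le6n\E\tau_i .
\]
Thus $cL\le a^4nq/2$, that is, $q=\Omega(d^2L/(n\eps^4))$.

\paragraph{All Sparsities at Once}
Let $J=\lfloor\log_2(d/(16L))\rfloor$. We already have $q=\Omega(dL/\eps^2)$, so it remains to prove $q=\Omega(JdL/\eps^2)$ when $J\ge1$. For $1\le j\le J$, put
\[
\kappa=2\eps^2/d,\qquad \pi_j=2^{-j},\qquad a_j=\sqrt{\kappa/\pi_j}.
\]
Under prior $j$, we have $\Sigma=I_d$, and each $\mu_i$ independently equals $a_j$ with probability $\pi_j$ and $0$ otherwise. By Fact~\ref{fact:ch}, $\|\mu\|_2<\eps$ has probability at most $e^{-\pi_jd/8}\le\delta^2$. So \eqref{eq:kl} applies to the resulting law $P^{(j)}$. Its likelihood ratio is $\prod_i(1+\pi_j(M_i(a_j)-1))$. Using $\E M_i(a_j)=1$, we obtain
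\[
\KL(P_0\|P^{(j)})=\sum_i\E\,\phi\big(\pi_j(M_i(a_j)-1)\big),\qquad\text{where }\phi(x)=x-\ln(1+x)\ge0 .
\]

Fix $i$ and $j$, and drop the indices. We have $\phi(x)\le x^2$ for $x\ge-1/2$. Also $x^2\le2e^2\phi(x)$ for $-1<x\le e-1$, because $\phi''\ge e^{-2}$ on that interval. Finally, $\phi(x)\le x$ for $x\ge0$. Since $\pi\le1/2$, splitting according to whether $M\le e$ gives
\[
\phi(\pi(M-1))\le2e^2\pi^2\phi(M-1)+\pi M\,\mathbf 1[M>e].
\]
For the first term, \eqref{eq:wald} gives $\E\phi(M-1)=-\E\ln M=a^2\E\tau/2$. For the second, let $\rho$ be the first time at which $B$ reaches $1/a$. If $M>e$, then $W>1/a$, and hence $\rho\le\tau$. Optional stopping between the bounded times $\min(\rho,\tau)$ and $\tau$ yields
\[
\E\big[M\mathbf 1[M>e]\big]\le\E\big[M\mathbf 1[\rho\le\tau]\big]
=\E\big[e^{1-a^2\rho/2}\mathbf 1[\rho\le\tau]\big]\le e\,\P(W^*\ge1/a).
\]
Restoring the indices and using $\pi_ja_j^2=\kappa$, we get
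\[
\KL(P_0\|P^{(j)})\le\kappa\sum_i\Big(e^2\pi_j\E\tau_i+e\,a_j^{-2}\,\P(W_i^*\ge1/a_j)\Big).
\]
Now sum over $j$. We have $\sum_j\pi_j\le1$. The numbers $a_j^{-2}$ halve at each step, so
\[
\sum_ja_j^{-2}\mathbf 1[W_i^*\ge1/a_j]\le2(W_i^*)^2 .
\]
By \eqref{eq:kl} and \eqref{eq:wald},
\[
cLJ\le\sum_{j=1}^J\KL(P_0\|P^{(j)})\le(e^2+8e)\kappa q\le60\,\eps^2q/d .
\]
This is the required bound, and the proof of Theorem~\ref{thm:lower} is complete.\qed

\section{Proof of Theorem~\ref{thm:samples}}

Write $\gamma=L\eps^2/\Delta$.

\paragraph{Upper Bound}
By Lemma~\ref{lem:full}, Algorithm~\ref{alg:full} is correct and uses $O(k+e^{16L/k}\Delta/\eps^2)$ samples. If $\gamma\le e^{32}$, take $k=L=\gamma\Delta/\eps^2$. This gives $O(\Delta/\eps^2)$ samples. Otherwise let $k$ be the least even integer that is at least $32L/\ln\gamma$. Then $2\le k\le L$, and
\[
e^{16L/k}\Delta/\eps^2\le\sqrt\gamma\cdot L/\gamma\le L/\ln\gamma .
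\]
This gives $O(1+L/\ln\gamma)$ samples.

\paragraph{Lower Bound}
Here $L=\ln(1/\delta)$ is not rounded. A tester with $n$ samples needs at most $nd$ queries, so Theorem~\ref{thm:lower} gives $n=\Omega(1+L/\eps^2+\sqrt{dL}/\eps^2)$. It remains to show that $n=\Omega(L/\ln(2+\gamma))$. We may assume that $n\le L$.

Choose $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and let $p=\cN(\eps u,I_d+\eps^2uu^\top)$. The sample matrix can be written as $\Gamma+vu^\top$. Here $\Gamma$ has independent standard Gaussian entries, $v\in\R^n$ has independent $\cN(\eps,\eps^2)$ entries, and $\Gamma,v,u$ are independent.

Fix $v$ with $\|v\|_2^2\le\Delta/4$. We use the classical second moment calculation~\cite{IS03}. Let $u'$ be an independent copy of $u$. The likelihood ratio of $\Gamma+vu^\top$ with respect to $\Gamma$ has second moment
\[
\E\exp\big(\|v\|_2^2\langle u,u'\rangle\big)=\cosh^d\big(\|v\|_2^2/d\big)
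\le\exp\Big(\min\Big(\frac{\|v\|_2^4}{2d},\ \|v\|_2^2\Big)\Big)\le e^{L/2},
\]
because $\Delta/4\le\max(\sqrt{dL},L)/2$. The tester rejects the null with probability at most $e^{-L}$. By Cauchy--Schwarz, given this $v$ it rejects with probability at most $e^{-L/4}\le3^{-1/4}<4/5$. Soundness therefore requires
\[
e^{-L}\ge\tfrac15\,\P(\|v\|_2^2\le\Delta/4).
\]
Let $b=\min(1,\sqrt{\Delta/(4n\eps^2)})$. The standard Gaussian density exceeds $1/5$ on $[-1,0]$, so each $v_j$ lies in $[0,b\eps]$ with probability at least $b/5$. If all of them do, then $\|v\|_2^2\le\Delta/4$. Hence $e^{-L}\ge\frac15(b/5)^n\ge(b/25)^n$. Since $n\le L$, we have $1/b\le\max(1,2\sqrt\gamma)$, and so
\[
n\ge\frac{L}{\ln(25/b)}=\Omega\Big(\frac{L}{\ln(2+\gamma)}\Big).
\]
This proves Theorem~\ref{thm:samples}.\qed

\end{document}
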